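# GAP FUNCTIONS AND SEARCH DIRECTIONS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES: A CHARACTERIZATION OF MIRROR DESCENT IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gap functions of the form $\Psi(x,-F(x))$, with $\Psi$ convex in its second argument, generate the search directions of many methods for variational inequalities. Let the dimension be at least three and let $\Psi$ be continuously differentiable in $x$. It is proved that the resulting iterates, with vanishing non-summable steps and confined to a compact subset of the open domain, converge to the solution of every smooth strongly pseudomonotone problem with an interior solution if and only if the direction is, up to its length, a mirror descent direction. Otherwise, for some such problem, all sufficiently short steps keep an open set of starting points away from the solution. On every convex body of dimension at least three, this failure occurs for the Frank–Wolfe direction and for each of its fixed convex regularizations. By contrast, the direction of the unregularized Minty gap function solves every continuous pseudomonotone problem on a compact convex set.

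**Key words:** variational inequality, gap function, pseudomonotone operator, mirror descent, fictitious play.

## 1 INTRODUCTION

Given a closed convex set $K\subseteq\mathbb R^n$ and a continuous map $F:\mathbb R^n\to\mathbb R^n$, the variational inequalities of Stampacchia and of Minty are

$$\text{find } x^*\in K \text{ s.t. } \langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K,\tag{VI}$$

$$\text{find } x^*\in K \text{ s.t. } \langle F(y),x^*-y\rangle\le0,\quad\forall y\in K.\tag{VI*}$$

They have the same solutions when $F$ is pseudomonotone. For compact $K$, their solutions are the zeros in $K$ of the respective gap functions

$$g(x):=\max_{y\in K}[\langle F(x),x-y\rangle-H(x,y)],\qquad h(x):=\max_{y\in K}\langle F(y),x-y\rangle .$$

Here $H=0$ (Auslender (1976)), or $H$ is a regularizing term (Fukushima (1992), Zhu et al (1994)). In both cases a maximizer $y$ provides the search direction $y-x$.

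The theory of these directions rests on monotonicity. Fukushima (1992) and Zhu et al (1994) obtained descent methods for $g$ when the Jacobian of $F$ is positive definite; see Alshahrani (2026) for a recent variable metric version. For $H=0$ one obtains the Frank–Wolfe direction, used in the generalized fictitious play of Hammond (1984). Hofbauer et al (2009) used functions of the same type to prove convergence of several game dynamics for monotone operators.

Mastroeni (2005) developed descent methods for a regularized form of $h$, under strict or strong monotonicity. He concluded by asking how the two classes of gap functions are related when $F$ is only pseudomonotone, with a view to solution methods.

Beyond the monotone case, convergence proofs usually rely on a distance from a solution of VI\*, or on cuts that retain it (Huang et al (2023), Anagnostides et al (2025)). In particular, the Bregman distance decreases along the mirror descent direction $-[\nabla^2\varphi(x)]^{-1}F(x)$ of Nemirovski et al (1983). The work closest to ours is that of Mertikopoulos et al (2018), who study the dynamics generated by Riemannian metrics and prove global convergence results for the Hessian ones. We know of no earlier converse.

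In this paper we prove the converse for $n\ge3$. Among the directions generated by a function $\Psi(x,-F(x))$, convex in the second argument and continuously differentiable in the first, only mirror descent directions are reliable for smooth strongly pseudomonotone problems (Theorem 4.1). Reliability refers to interior solutions, vanishing non-summable steps, and iterates that stay in a compact subset of the domain.

This separates the two classes of gap functions. On a convex body of dimension at least three, no fixed convex regularization $H$ makes the direction of $g$ reliable (Corollary 5.1). The direction of $h$ works for every continuous pseudomonotone operator (Theorem 5.1).

Section 2 introduces the class of directions. Section 3 shows that a reliable direction comes from a Riemannian metric, and Section 4 that the metric is a multiple of a Hessian. Section 5 contains the applications. Two classical results of convex geometry are stated in the Appendix.

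We write $|\cdot|$ for the Euclidean norm and $F'$ for the Jacobian. The map $F$ is *pseudomonotone* on $X$ if

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\mu|y-x|^2,\quad\forall x,y\in X,$$

holds with $\mu=0$, and *strongly pseudomonotone* if it holds with some $\mu>0$. Upper semicontinuous is shortened to u.s.c. We often write $z=(v,w)\in\mathbb R^2\times\mathbb R^{n-2}$ and regard both factors as subspaces of $\mathbb R^n$. In $\mathbb R^2$, $J$ is the rotation by $\pi/2$, $\mathbf r(\theta):=(\cos\theta,\sin\theta)$ and $\mathbf e(\theta):=J\mathbf r(\theta)$.

## 2 GAP KERNELS AND THEIR SEARCH DIRECTIONS

Let $U\subseteq\mathbb R^n$ be nonempty, open and convex.

**Definition 2.1** *A gap kernel is a continuous function $\Psi:U\times\mathbb R^n\to\mathbb R$, convex in the second variable, such that $\Psi(x,0)=0$ and $\Psi(x,p)>0$ for $p\ne0$. Its direction map is $D(x,p):=\partial_p\Psi(x,p)$.*

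The map $D$ is locally bounded and has closed graph, hence it is u.s.c. Moreover $\langle p,d\rangle\ge\Psi(x,p)$ for $d\in D(x,p)$.

For the main example, let $K$ be compact and convex with interior $U$. Let $H:U\times K\to[0,\infty)$ be continuous, convex in $y$, and such that $H(x,y)=o(|y-x|)$ as $y\to x$. Then

$$\Psi(x,p):=\max_{y\in K}[\langle p,y-x\rangle-H(x,y)]\tag{2.1}$$

is a gap kernel and $g(x)=\Psi(x,-F(x))$. The set $D(x,p)$ consists of the vectors $y-x$ with $y$ a maximizer in (2.1).

Every gap kernel defines the following method.

**Algorithm 1.**

*Step 1.* Choose $x_0\in U$ and step sizes $t_k\ge0$. Put $k=0$.

*Step 2.* Choose any $d_k\in D(x_k,-F(x_k))$.

*Step 3.* Put $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 2.

We call $F\in C^\infty(\mathbb R^n,\mathbb R^n)$ *admissible* if it is strongly pseudomonotone on every bounded set and has a zero $x^*\in U$. Then $\langle F(x),x-x^*\rangle>0$ for $x\neq x^*$, and $x^*$ is the only solution of VI and of VI\* on any closed convex $K\supseteq U$.

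**Definition 2.2** *The kernel $\Psi$ is reliable if, for every admissible $F$, every sequence generated by Algorithm 1 with $t_k\to0$ and $\sum t_k=\infty$, and contained in a compact subset of $U$, converges to $x^*$.*

*It is a mirror kernel if there is $\varphi\in C^2(U)$, with positive definite Hessian, such that $\Psi(x,p)$ depends on $p$ only through $\langle[\nabla^2\varphi(x)]^{-1}p,p\rangle$.*

For a mirror kernel and $p\neq0$, the elements of $D(x,p)$ are positive multiples of $[\nabla^2\varphi(x)]^{-1}p$. The next result is the standard Bregman argument.

**Proposition 2.1** *Every mirror kernel is reliable.*

**Proof:** Let $V(x):=\varphi(x^*)-\varphi(x)-\langle\nabla\varphi(x),x^*-x\rangle$. It is positive for $x\ne x^*$, and $\nabla V(x)=\nabla^2\varphi(x)(x-x^*)$. Hence $\langle\nabla V(x),d\rangle<0$ for $x\ne x^*$ and $d\in D(x,-F(x))$.

Fix $\epsilon>0$. By compactness there is $c>0$ such that, for large $k$, $V(x_k)\ge\epsilon$ implies $V(x_{k+1})\le V(x_k)-ct_k$. In all cases $V(x_{k+1})\le V(x_k)+O(t_k)$. Therefore $\limsup V(x_k)\le\epsilon$. □

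Our counterexamples will have the following robust form.

**Definition 2.3** *A trap for a point to set map $X$ is a nonempty compact set $Q=\{z\in W: b_i(z)\le0,\ i=1,\dots,l\}$, with $W$ open and $b_i\in C^1(W)$, such that*

$$\langle\nabla b_i(z),d\rangle<0\quad\text{whenever } z\in Q,\ b_i(z)=0,\ d\in X(z).$$

*The kernel $\Psi$ fails at $x^*\in U$ if every neighbourhood of $x^*$ contains a trap $Q\subset U\setminus\{x^*\}$ for $x\mapsto D(x,-F(x))$, for some admissible $F$ with $F(x^*)=0$.*

**Lemma 2.1** *Let $Q$ be a trap for an u.s.c. map $X$ with nonempty compact values. Then $Q$ has nonempty interior, and no solution of $\dot z\in X(z)$ can leave it. Moreover there is $\bar t>0$ such that $z+td\in Q$ for all $z\in Q$, $d\in X(z)$, $t\in[0,\bar t]$.*

**Proof:** Near a point $z\in Q$, the functions $b_i$ that vanish at $z$ decrease strictly in all the directions of $X$, and the other $b_i$ are negative. This gives the first two statements.

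If the last one were false, we would find an index $i$ and sequences $z_j\to z$ in $Q$, $d_j\to d\in X(z)$, $t_j\to0$, with $b_i(z_j+t_jd_j)>0\ge b_i(z_j)$. Then $b_i(z)=0$ and $\langle\nabla b_i(z),d\rangle\ge0$, a contradiction. □

Thus a kernel that fails at some point is not reliable. Algorithm 1 stays away from $x^*$ for an open set of starting points, for all sufficiently short steps, and for every choice in Step 2.

To verify admissibility we use a first order criterion of the type studied by Crouzeix et al (1996):

$$\langle F'(z)d,d\rangle>0\quad\text{whenever } d\ne0 \text{ and } \langle F(z),d\rangle=0.\tag{2.2}$$

It is preserved when $F$ is multiplied by a smooth positive function. It is also preserved when $F$ is replaced by $A^TF(Az+a)$, with $A$ invertible.

**Lemma 2.2** *If $F\in C^1(\mathbb R^n,\mathbb R^n)$ fulfils (2.2) everywhere, then it is strongly pseudomonotone on every bounded set.*

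**Proof:** On a closed ball there is $c>0$ such that, for unit vectors $d$, $|\langle F(z),d\rangle|\le c$ implies $\langle F'(z)d,d\rangle\ge c$. Put $f(t):=\langle F(x+td),d\rangle$. If $f(0)\ge0$, it follows that $f(t)\ge c\min\{t,1\}$ as long as the segment lies in the ball. □

## 3 THE SHAPE OF A RELIABLE KERNEL

In this section $n\ge3$, the point $x^*\in U$ is fixed, and $\Psi(p)$ stands for $\Psi(x^*,p)$. For $\tau>0$ and $r\ne0$, put

$$N_\tau(d):=\max\{\langle p,d\rangle:\Psi(p)\le\tau\},\qquad T_\tau(r,a):=\operatorname*{argmin}_{t\in\mathbb R}N_\tau(a+tr).$$

The function $N_\tau$ is sublinear, positive off the origin, and jointly continuous in $(\tau,d)$. Hence $T_\tau(r,a)$ is a compact interval which is u.s.c. in $(\tau,r,a)$. If $\Psi(p)=\tau$ and $d\in\partial\Psi(p)$, then

$$\langle p,d\rangle=N_\tau(d),\qquad\langle p,a\rangle\le N_\tau(a),\quad\forall a\in\mathbb R^n.\tag{3.1}$$

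Fix two levels $\tau_0,\tau_1>0$; below, $\tau$ always lies between them. Choose $c_1,c_2>0$ with $c_1|d|\le N_\tau(d)\le c_2|d|$, and put $\kappa:=c_1/c_2$, $L:=4/\kappa$. For $p,d$ as in (3.1),

$$|p|\le c_2,\qquad\langle p,d\rangle\ge\kappa|p||d|.\tag{3.2}$$

Moreover $T_\tau(r,a)\subseteq[-L,L]$ if $|r|\ge1$ and $|a|\le2$. We will use the following constants, which depend only on $\kappa$:

$$\ell_1:=4\pi(L+1),\quad\ell_2:=\ell_1+1,\quad C_0:=(2+L)e^{\ell_2+1}+2,\quad M:=\frac{6C_0}\kappa,\quad q_0:=\frac{\kappa\,e^{-2\ell_2-6}}{16M}.$$

The idea of the construction is as follows. A planar rotation produces no net radial drift. Pseudomonotonicity allows us to force the motion onto a finely corrugated surface close to the plane, and there a nonlinearity of $T_\tau$ produces an outward drift. We borrow the notion of sliding motion from Filippov (1988), and the use of corrugations from convex integration (Gromov (1986)).

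**Proposition 3.1** *Let $\mathbf r_0,\mathbf e_0$ be orthonormal, and let $q$ be orthogonal to both, with $|q|\le q_0$. If*

$$\min T_{\tau_1}(\mathbf r_0,\mathbf e_0+q)+\min T_{\tau_1}(\mathbf r_0,\mathbf e_0-q)>2\max T_{\tau_0}(\mathbf r_0,\mathbf e_0),\tag{3.3}$$

*then the kernel fails at $x^*$.*

**Proof:** Choose orthonormal coordinates $z=(v,w)$ with $\mathbf r(0)=\mathbf r_0$ and $\mathbf e(0)=\mathbf e_0$. For $v\ne0$ write $v=e^\ell\mathbf r(\theta)$.

*(a) The planar field and the surface.* Let $\delta(\ell):=\delta_0+\delta_1(\ell)$, where $\delta_0\in(0,1]$ will be fixed in (b). The function $\delta_1$ is smooth and nondecreasing, equal to $0$ for $\ell\le\ell_1$ and to $L$ for $\ell\ge\ell_2$. The planar field

$$E(v):=-Jv+\delta(\ell)v$$

is smooth, and $\langle E'(v)a,a\rangle\ge\delta_0|a|^2$. Put $\sigma:=\theta-\int_0^\ell\delta$. Then $(\ell,\sigma,w)$ are coordinates on $\{v\neq0\}$, with $\sigma$ taken modulo $2\pi$, and

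$$\partial_\ell=e^\ell(\mathbf r+\delta\mathbf e),\qquad\partial_\sigma=e^\ell\mathbf e,\qquad\langle E,\partial_\ell\rangle=0,\qquad\langle E,\partial_\sigma\rangle=-e^{2\ell}.$$

We will choose a smooth $2\pi$-periodic map $\psi:\mathbb R\to\mathbb R^{n-2}$ with $|\psi'|\le q_0$, and a continuous $2\pi$-periodic level $\tau(s)$. At the point $(\ell,s,\psi(s))$ of the surface $w=\psi(\sigma)$, define the set of *sliding rates*

$$\mathcal T(\ell,s):=\operatorname*{argmin}_tN_{\tau(s)}\big(t\partial_\ell+\partial_\sigma+\psi'(s)\big)=T_{\tau(s)}\big(\mathbf r+\delta\mathbf e,\ \mathbf e+e^{-\ell}\psi'(s)\big).$$

For $|\ell|\le\ell_2$ it is contained in $[-L,L]$. Furthermore,

$$\max\mathcal T(\ell_2,s)<0.\tag{3.4}$$

Indeed, at $\ell=\ell_2$ the vector $\mathbf e+e^{-\ell}\psi'+t(\mathbf r+\delta\mathbf e)$ has length at least $1$ for $t\ge0$, and at most $\kappa/2$ for $t=-1/\delta$.

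*(b) A closed curve crossed outwards.* We claim that $\delta_0$ and $\tau(\cdot)$ can be fixed so that there exist $\psi$ with $\sup|\psi|$ arbitrarily small, and a $2\pi$-periodic $R\in C^1$, satisfying

$$|R|\le\ell_1,\qquad R'(s)<\min\mathcal T(R(s),s),\quad\forall s.\tag{3.5}$$

Put $t_*(\theta):=\min T_{\tau_0}(\mathbf r(\theta),\mathbf e(\theta))$, which is bounded and lower semicontinuous. The positive Lipschitz function

$$m(\theta):=\max\{\langle\mathbf e(\theta),y\rangle:y\in\mathbb R^2,\ N_{\tau_0}(y)\le1\}$$

has $y=m(\theta)(\mathbf e+t_*\mathbf r)$ as a maximizer. Therefore $m'=-t_*m$ almost everywhere, and $\int_0^{2\pi}t_*=0$.

By (3.3) there are $\mu>0$ and numbers $\gamma_\pm$ such that

$$-L-1\le\gamma_\pm<\min T_{\tau_1}(\mathbf r_0,\mathbf e_0\pm q),\qquad\bar\gamma:=\tfrac12(\gamma_++\gamma_-)>\max T_{\tau_0}(\mathbf r_0,\mathbf e_0)+\mu.$$

By semicontinuity we can fix $\alpha\in(0,1)$ with two properties. First, $t_*<\bar\gamma-\mu$ on $[0,\alpha]$. Second, $\min\mathcal T(\ell,s)>\gamma_\pm$ whenever

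$$s\in[0,\alpha],\quad|\ell|\le2(L+1)\alpha,\quad\delta_0\le\alpha,\quad\tau(s)=\tau_1,\quad\psi'(s)=\pm q.$$

On $[\alpha,2\pi]$ put $\psi=0$. Choose there a continuous function $\gamma$, equal to $-L-1$ near both end points, with

$$-L-1\le\gamma<t_*,\qquad\int_\alpha^{2\pi}\gamma>\int_\alpha^{2\pi}t_*-\frac{\mu\alpha}2.$$

Let $\tau=\tau_1$ on $[0,\alpha]$. Let $\tau=\tau_0$ on $[\alpha,2\pi]$, except for transitions inside the two end intervals where $\gamma=-L-1$. By compactness and semicontinuity, we can fix $\delta_0\le\alpha$ so small that $\gamma(s)<\min\mathcal T(\ell,s)$ for $s\in[\alpha,2\pi]$ and $|\ell|\le\ell_1$.

Next take a smooth $1$-periodic function $\chi$ with $|\chi|\le1$ and mean zero, vanishing near the integers, and equal to $1$ and to $-1$ on two intervals of length close to $1/2$. If these lengths are close enough to $1/2$, there is a continuous $1$-periodic function $\hat\gamma\ge-L-1$ such that:

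- $\hat\gamma=-L-1$ where $|\chi|<1$;
- $\hat\gamma\le\gamma_\pm$ where $\chi=\pm1$;
- the mean of $\hat\gamma$ exceeds $\bar\gamma-\mu/2$.

For a positive integer $j$ and $s\in[0,\alpha]$, put

$$\psi(s):=q\int_0^s\chi(jt/\alpha)\,dt,\qquad\gamma(s):=\hat\gamma(js/\alpha).$$

Then $|\psi|\le1/j$, $|\gamma|\le L+1$, and $\int_0^{2\pi}\gamma>\int_0^{2\pi}t_*=0$.

Let $R$ be the primitive of $\gamma$ minus its mean, with $R(0)=0$. On $[0,2\pi]$ we have $|R(s)|\le2(L+1)s$. Hence $R'(s)<\gamma(s)<\min\mathcal T(R(s),s)$, which proves (3.5).

*(c) The operator.* Let $\Lambda>0$ be a constant, specified below, that depends only on $\kappa$ and $\delta_0$. Fix $j$ so that $\Lambda|\psi|\le1$. For $0<\eta\le1/\Lambda$ put

$$\rho(u):=M\sqrt{\eta^2+|u|^2},\qquad\text{so that}\qquad|\nabla\rho|\le M,\quad0\preceq\nabla^2\rho\preceq(M^2/\rho)I.$$

Let $\beta:=\beta_1(\ell)\beta_2(\Lambda w/M)$, where $\beta_1,\beta_2$ are smooth with values in $[0,1]$. We require $\beta_1=1$ for $|\ell|\le\ell_2+1$, $\beta_1=0$ for $|\ell|\ge\ell_2+2$, and $|\beta_1'|\le2$. We require $\beta_2=1$ on the unit ball, $\beta_2=0$ outside the ball of radius $10$, and $|\nabla\beta_2|\le1/8$.

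On $W:=\{|\ell|<\ell_2+3,\ \Lambda|w|<11M\}$ define $s=s(z)$ by

$$e^{2\ell}(\sigma-s)=\tfrac\Lambda2\big(|w|^2-|\psi(s)|^2\big)+\beta\,\rho(u),\qquad u:=w-\psi(s).\tag{3.6}$$

The derivative with respect to $s$ of the right side minus the left side is

$$A:=e^{2\ell}-\langle\Lambda\psi+\beta\nabla\rho,\psi'\rangle\in\big[\tfrac12e^{2\ell},\tfrac32e^{2\ell}\big].$$

So (3.6) has a unique solution, which is smooth. The quantities $\sigma-s$ and $u$ are single-valued on $W$. Since $\Lambda(|w|+|\psi|)\le12M$, (3.6) gives $e^{2\ell}|\sigma-s|\le7\rho$. Define

$$F(v,w):=\big(E(v),\ \Lambda w+\beta\nabla\rho(u)\big),$$

where the last term is zero outside $W$. This is a smooth map on $\mathbb R^n$, and $F(0)=0$.

Let a dot denote differentiation along a vector $d=(\dot v,\dot w)$. Differentiating (3.6), we obtain

$$A\dot s=-\langle F,d\rangle+2e^{2\ell}(\sigma-s)\dot\ell-\rho\dot\beta.\tag{3.7}$$

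We now verify (2.2). Outside the support of $\beta$, $F'$ is positive definite. In $W$, let $\langle F,d\rangle=0$. Then $A|\dot s|\le\rho(14|\dot\ell|+|\dot\beta|)$ by (3.7). Since $Mq_0\le A/2$, we get

$$|\nabla^2\rho\,\psi'\dot s|\le M\big(7|\dot\ell|+\tfrac12|\dot\beta|\big).$$

Consequently,

$$\begin{aligned}\langle F'd,d\rangle&\ge\delta_0|\dot v|^2+\Lambda|\dot w|^2+\dot\beta\langle\nabla\rho,\dot w\rangle+\beta\langle\nabla^2\rho\,(\dot w-\psi'\dot s),\dot w\rangle\\&\ge\delta_0|\dot v|^2+\Lambda|\dot w|^2-M(7|\dot\ell|+2|\dot\beta|)|\dot w|\\&\ge\delta_0|\dot v|^2+\tfrac34\Lambda|\dot w|^2-C_1|\dot v||\dot w|.\end{aligned}$$

In the last line we used $|\dot\ell|\le e^{\ell_2+3}|\dot v|$ and $|\dot\beta|\le2|\dot\ell|+\Lambda|\dot w|/(8M)$, so $C_1$ depends only on $\kappa$. With $\Lambda:=C_1^2/\delta_0$, condition (2.2) holds for every $\eta$.

*(d) The trap.* From now on only $\eta$ varies, and it will be taken small. Define $\lambda(z)>0$ on $W$ by $\Psi(-\lambda F)=\tau(s)$. This function is continuous. Put

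$$X(z):=\partial\Psi(-\lambda(z)F(z)),\qquad Z:=\{z\in W:|\ell|\le\ell_2+1,\ |u|\le\eta\}.$$

On $Z$ we have $\Lambda|w|\le2$, so $Z$ is compact and $\beta=1$ there. Also, on $Z$,

$$\rho=O(\eta),\qquad\sigma-s=O(\eta),\qquad|F|\ge e^\ell,\qquad|F-(0,\nabla\rho)|\le C_0.$$

Let $z\in Z$ and $d\in X(z)$. By (3.7) and (3.2),

$$A\dot s=-\langle F,d\rangle+O(\eta)|d|\ge(\kappa e^\ell-O(\eta))|d|.$$

We can therefore rescale $d$ by a positive factor so that $\dot s=1$. Then $d$ is bounded uniformly in $\eta$, and $A\le2M|d|$.

Suppose that $|u|=\eta$, and put $\nu:=u/\eta$. Then $\nabla\rho=M\nu/\sqrt2$, and (3.2) gives

$$\frac M{\sqrt2}\langle\nu,\dot w\rangle\le\Big(-\kappa\frac M{\sqrt2}+2C_0\Big)|d|.$$

Hence $\langle\nu,\dot w\rangle\le-\kappa|d|/2$, and

$$\langle\nu,\dot u\rangle\le-\frac{\kappa A}{4M}+q_0<0.\tag{3.8}$$

So the lateral boundary of $Z$ is crossed inwards.

At any $z\in Z$, uniformly in $t\in\mathbb R$,

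$$-\langle F,t\partial_\ell+\partial_\sigma+\psi'(s)\rangle=A+O(\eta)=-\langle F,d\rangle+O(\eta).$$

Multiplying by $\lambda$, which is bounded by (3.2), and using (3.1), we find

$$N_{\tau(s)}(d)\le\min_tN_{\tau(s)}\big(t\partial_\ell+\partial_\sigma+\psi'(s)\big)+O(\eta).\tag{3.9}$$

Let $b(\ell,s)$ be either $R(s)-\ell$ or $\ell-\ell_2$. For each $s$, consider the point of the surface at which $b=0$. At this point, let $Y(s)$ be the set of triples $(t,a,c)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ such that

$$N_{\tau(s)}\big(t\partial_\ell+(1+a)\partial_\sigma+\psi'(s)+c\big)\le\min_{t'}N_{\tau(s)}\big(t'\partial_\ell+\partial_\sigma+\psi'(s)\big).$$

The set $Y(s)$ is compact and convex, and it is u.s.c. in $s$. If $(t,0,0)\in Y(s)$, then $t$ is a sliding rate, so $\partial_sb+t\,\partial_\ell b<0$ by (3.4) or (3.5).

Thus the image of $Y(s)$ under $(t,a,c)\mapsto(\partial_sb+t\,\partial_\ell b,a,c)$ misses the ray $\mathbb R_+\times\{0\}\times\{0\}$. Separate the two sets strictly. The first coefficient of the separating functional is nonnegative, and by compactness it can be taken positive. We obtain $\xi\in\mathbb R$ and $\zeta\in\mathbb R^{n-2}$ with

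$$\partial_sb+t\,\partial_\ell b+\xi a+\langle\zeta,c\rangle<0,\quad\forall(t,a,c)\in Y(s).\tag{3.10}$$

This condition is convex in $(\xi,\zeta)$ and persists for nearby $s$. By a partition of unity we may take $\xi,\zeta$ to be smooth periodic functions of $s$. They do not depend on $\eta$. Define

$$\tilde b:=b(\ell,s)+\xi(s)(\sigma-s)+\langle\zeta(s),u\rangle.$$

On $Z$, the derivative of $\tilde b$ along $d$ equals, up to $O(\eta)$, the left side of (3.10) evaluated at $(t,a,c)=(\dot\ell,\dot\sigma-1,\dot u)$.

For small $\eta$ this derivative is negative at all points of $Z$ where $\tilde b=0$. Otherwise, letting $\eta\to0$ along a subsequence and using (3.9), we would obtain an element of some $Y(s)$ that violates (3.10).

Fix such an $\eta$. Let $Q$ be the subset of $W\cap\{|\ell|<\ell_2+1\}$ on which $|u|^2-\eta^2$ and both functions $\tilde b$ are nonpositive. On $Q$ we have $R(s)-O(\eta)\le\ell\le\ell_2+O(\eta)$, so $Q$ is compact. It contains the points with $u=0$ and $\ell=\ell_1+\frac12$. In view of (3.8), it is a trap for $X$, and $0\notin Q$.

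*(e) Conclusion.* The map $D$ is u.s.c. and $Q$ is compact. Hence $Q$ is also a trap for

$$z\mapsto D(x^*+\epsilon z,-\tilde\lambda(z)F(z)),$$

provided that $\epsilon>0$ is small and $\tilde\lambda\in C^\infty(\mathbb R^n)$ is positive and close enough to $\lambda$ on $Q$. The operator $x\mapsto(\tilde\lambda F)((x-x^*)/\epsilon)$ is admissible by Lemma 2.2, and $x^*+\epsilon Q$ is the required trap. □

**Theorem 3.1** *Let $n\ge3$ and let $\Psi$ be a gap kernel that does not fail at $x^*$. Then there is a symmetric positive definite matrix $G$ such that $\Psi(x^*,p)$ depends on $p$ only through $\langle G^{-1}p,p\rangle$.*

**Proof:** Fix $\tau_0,\tau_1>0$. Let $r$ be a unit vector that is not parallel to any segment in the boundary of $\{N_{\tau_0}\le1\}$ or of $\{N_{\tau_1}\le1\}$. Such vectors are dense in the sphere by Theorem 7.1.

For $a\in r^\perp$ the set $T_{\tau_i}(r,a)$ is then a single number $t_i(a)$, which is continuous and positively homogeneous in $a$. Applying Proposition 3.1 with $\mathbf r_0=r$ and with $\mathbf r_0=-r$, we get

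$$t_1(a+q)+t_1(a-q)=2t_0(a)$$

for all orthogonal $a,q\in r^\perp$ with $|a|=1$ and $|q|\le q_0$. Taking $q=0$ shows that $t_1=t_0$.

Let $f(\theta)$ be the restriction of $t_0$ to the unit circle of a plane in $r^\perp$. The identity above gives

$$f(\theta+\epsilon)+f(\theta-\epsilon)=2\cos\epsilon\,f(\theta)$$

for all small $\epsilon$. Comparing Fourier coefficients, we see that $f$ is a combination of $\cos\theta$ and $\sin\theta$. So $t_0$ is linear on every plane in $r^\perp$, and hence on $r^\perp$.

It follows that $a+tr\mapsto a+t_0(a)r$ is a linear projection with kernel $\mathbb Rr$ which increases neither $N_{\tau_0}$ nor $N_{\tau_1}$. These projections are uniformly bounded. Passing to limits, we obtain such a projection for every $r\ne0$.

By Theorem 7.2, the norm $N_{\tau_0}(d)+N_{\tau_0}(-d)$ comes from an inner product. Our projections have norm one, so they are the orthogonal projections onto hyperplanes for this inner product.

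Let $a,a'$ have the same length and form an angle $\theta$. Then $j$ successive projections carry $a$ to $\cos^j(\theta/j)\,a'$. Letting $j\to\infty$ gives $N_{\tau_i}(a')\le N_{\tau_i}(a)$. Thus $N_{\tau_0}$ and $N_{\tau_1}$ are multiples of the same Euclidean norm. Since $\tau_1$ is arbitrary, the sublevel sets of $\Psi(x^*,\cdot)$ are homothetic ellipsoids centred at the origin. □

## 4 THE CHARACTERIZATION OF MIRROR KERNELS

We now study the dependence on $x$. Suppose that $\Psi(x,p)$ depends on $p$ only through $\langle G(x)^{-1}p,p\rangle$, where $G$ is a $C^1$ field of symmetric positive definite matrices. A trap for the vector field $-G^{-1}F$ that avoids the zero of $F$ is then a trap for $D(\cdot,-F)$.

**Proposition 4.1** *Let $n\ge3$ and $S(a;b,c):=\langle(\partial_aG)(x^*)\,b,c\rangle$. If $S(a;b,c)\ne S(b;a,c)$ for some $G(x^*)$-orthonormal vectors $a,b,c$, then the kernel fails at $x^*$.*

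**Proof:** After an affine change of variables we may suppose that $x^*=0$ and $G(0)=I$.

*(a) Choice of a plane.* Given an orthonormal pair $\mathbf r,\mathbf e$, define $a,q,\zeta\in\{\mathbf r,\mathbf e\}^\perp$ by requiring, for all $k\in\{\mathbf r,\mathbf e\}^\perp$,

$$\langle a,k\rangle=S(\mathbf r;\mathbf r,k),\qquad\langle q,k\rangle=S(\mathbf r;\mathbf e,k),\qquad\langle\zeta-q,k\rangle=S(\mathbf e;\mathbf r,k)-S(k;\mathbf r,\mathbf e).$$

Average over all orthonormal triples $(\mathbf r,\mathbf e,k)$ with respect to Haar measure. Exchanging $\mathbf e$ and $k$ preserves $\langle q,k\rangle$ and changes the sign of $\langle\zeta-q,k\rangle$. So the average of $\langle\zeta,\zeta-q\rangle$ equals that of $|\zeta-q|^2$, which is positive by hypothesis.

Hence we can choose orthonormal coordinates $(v,w)$ in which, for $\mathbf r=\mathbf r(\theta)$ and $\mathbf e=\mathbf e(\theta)$,

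$$\int_0^{2\pi}\langle\zeta,\zeta-q\rangle\,d\theta>0.\tag{4.1}$$

Reversing the orientation of the $v$-plane preserves (4.1), since replacing $\mathbf e$ by $-\mathbf e$ changes the signs of both $q$ and $\zeta$. We also note that, with a prime denoting $d/d\theta$,

$$\langle a'-\zeta,k\rangle=S(k;\mathbf r,\mathbf e).\tag{4.2}$$

*(b) Choice of an orientation.* Put $x=\epsilon z$, $G_\epsilon(z):=G(\epsilon z)$, $v=r\,\mathbf r(\theta)$, and

$$f(r,\theta):=-r\,\frac{\langle G_\epsilon(v,0)\mathbf r,\mathbf e\rangle}{\langle G_\epsilon(v,0)\mathbf r,\mathbf r\rangle}.$$

For $\frac12\le r\le2$, both $f$ and $\partial_rf$ are $O(\epsilon)$. Let $r(\theta)$ solve $r'=f(r,\theta)$ with $r(0)=1$. Solutions of a scalar equation cannot cross, so $r(2\pi)\ge1$ or $r(-2\pi)\ge1$.

Reversing the orientation replaces this solution by $r(-\theta)$. We may therefore fix the orientation so that $r(2\pi)\ge1$ along a sequence $\epsilon\to0$, to which we restrict ourselves. By continuity there are a constant $c\ge0$ and a $2\pi$-periodic function $R=1+O(\epsilon)$, both depending on $\epsilon$, with

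$$R'=f(R,\theta)-c.\tag{4.3}$$

*(c) The operator.* For $\Lambda>0$ put $\xi(\theta):=\int_0^\infty e^{-\Lambda t}\zeta(\theta+t)\,dt$. Then $\xi'=\Lambda\xi-\zeta$, and $\Lambda\xi\to\zeta$ uniformly as $\Lambda\to\infty$. By (4.1) we can fix a large $\Lambda$, and then a small $\mu>0$, so that

$$P(\theta):=(1-\mu)\Lambda|\xi|^2-\langle\xi,q\rangle-\mu$$

has positive mean $\bar P$. Choose smooth functions as follows:

- $\beta(w)\in[0,1]$ has compact support and equals $1$ near $0$;
- $\chi(r)$ has compact support in $(0,3)$, with $\chi(1)=1$ and $0\le\chi'\le1+\mu$ on $[0,2]$;
- $m_1(r)$ is nondecreasing and vanishes on $[0,1]$;
- $m_2(r)$ is nondecreasing, vanishes on $[0,3]$, and $m_2(4)=1$.

Put $m:=\mu r+m_1(r)+(1+\mu)\Lambda|\xi|^2\beta\chi$. Taking $m_1'$ large on $[2,3]$, we have everywhere

$$\partial_rm>\Lambda|\xi|^2\beta^2\Big(\frac{d\chi}{dr}\Big)^2.\tag{4.4}$$

Define the smooth map

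$$F(v,w):=\big(-Jv+(\epsilon^2m+m_2)\mathbf r,\ \ \Lambda w-2\epsilon\Lambda\beta\chi\,\xi\big),$$

which vanishes at the origin. Outside the support of $\beta\chi$ its Jacobian is positive definite.

On that compact support, let $d=(d_1\mathbf r+d_2\mathbf e,d_w)$ be orthogonal to $F$. Then $d_2=O(\epsilon|d_1|+|d_w|)$, and so

$$\langle F'd,d\rangle=\partial_rm\,(\epsilon d_1)^2-2\Lambda\beta\frac{d\chi}{dr}(\epsilon d_1)\langle\xi,d_w\rangle+\Lambda|d_w|^2+O(\epsilon)(\epsilon|d_1|+|d_w|)^2.$$

By (4.4), the first three terms form a uniformly positive definite quadratic form in $(\epsilon d_1,d_w)$. Hence (2.2) holds for small $\epsilon$.

*(d) The trap.* Consider the equation $G_\epsilon(z)\dot z=-F(z)$. For $r\le4$ and $|w|\le1$ it gives $\dot z=-F+O(\epsilon)$, and in particular $\dot w=-\Lambda w+O(\epsilon)$. Thus, for a large constant $C$ and small $\epsilon$, $|w|$ decreases strictly where $|w|=C\epsilon$, and $r$ decreases strictly where $r=4$.

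It remains to find an inner boundary. Write $w=\epsilon\omega$ with $|\omega|\le C$, and consider points with $r=1+O(\epsilon)$. There $\dot v=\mathbf e+O(\epsilon)$ and $\dot\theta=1+O(\epsilon)$, so we can use $\theta$ as the independent variable. The $w$-component of the equation gives

$$\omega'=-\Lambda\omega+2\Lambda\xi-q+o(1).\tag{4.5}$$

Since $G$ is $C^1$, we have $G_\epsilon(v,w)=G_\epsilon(v,0)+\epsilon^2(\partial_\omega G)(0)+o(\epsilon^2)$. The $\mathbf r$-component, $\langle G_\epsilon\dot z,\mathbf r\rangle=-\epsilon^2m$, therefore gives

$$r'=f(r,\theta)-\epsilon^2\big[\mu+(1+\mu)\Lambda|\xi|^2+S(\omega;\mathbf r,\mathbf e)+\langle a,\omega'\rangle\big]+o(\epsilon^2).$$

By (4.2), (4.5) and the equation for $\xi$,

$$\langle a+\xi,\omega\rangle'=S(\omega;\mathbf r,\mathbf e)+\langle a,\omega'\rangle+2\Lambda|\xi|^2-\langle\xi,q\rangle+o(1).$$

Adding, we obtain

$$\big(r+\epsilon^2\langle a+\xi,\omega\rangle\big)'=f(r,\theta)+\epsilon^2P(\theta)+o(\epsilon^2).\tag{4.6}$$

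On $\{r>\frac12\}$ define

$$b:=R(\theta)+\epsilon^2\int_0^\theta(P-\bar P)-r-\epsilon\langle a+\xi,w\rangle.$$

Where $b=0$ and $|w|\le C\epsilon$, we have $r=R+O(\epsilon^2)$, and hence $f(r,\theta)=f(R,\theta)+O(\epsilon^3)$. By (4.3) and (4.6),

$$b'=-c-\epsilon^2\bar P+o(\epsilon^2)<0.$$

So $Q:=\{r>\frac12:\ b\le0,\ r\le4,\ |w|^2\le C^2\epsilon^2\}$ is a trap that avoids the origin. The admissible operator $x\mapsto F(x/\epsilon)$ has the trap $\epsilon Q$. □

We can now prove the main result.

**Theorem 4.1** *Let $n\ge3$, and let $\Psi$ be a gap kernel such that $\nabla_x\Psi$ exists and is continuous on $U\times\mathbb R^n$. The following statements are equivalent:*

*(i) $\Psi$ is reliable;*

*(ii) $\Psi$ fails at no point of $U$;*

*(iii) $\Psi$ is a mirror kernel.*

**Proof:** Proposition 2.1 shows that (iii) implies (i), and Lemma 2.1 that (i) implies (ii). Assume (ii).

Theorem 3.1 provides a matrix $G(x)$ at each point, determined up to a positive factor. The substitution $p=G(x)^{1/2}p'$ shows that

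$$\int_{\mathbb R^n}\max\{0,1-\Psi(x,p)\}^2\,pp^T\,dp$$

is a positive multiple of $G(x)$. This integral is of class $C^1$ in $x$, so we may suppose that $G$ is $C^1$.

At a point $x$, consider the skew bilinear map

$$\Gamma(a,b):=G^{-1}[(\partial_aG)b-(\partial_bG)a].$$

By Proposition 4.1, $\Gamma(a,b)$ lies in the span of $a$ and $b$. For $a\neq0$, the map $\Gamma(a,\cdot)$ thus induces on $\mathbb R^n/\mathbb Ra$ a linear map for which every nonzero vector is an eigenvector. The induced map is the scalar $\alpha(a):=\operatorname{tr}\Gamma(a,\cdot)/(n-1)$. It follows that

$$\Gamma(a,b)=\alpha(a)b-\alpha(b)a,$$

where $\alpha$ is a continuous $1$-form on $U$. In terms of the forms $\gamma_i:=\sum_jG_{ij}\,dx_j$, this reads $d\gamma_i=\alpha\wedge\gamma_i$.

Let $\chi$ be a compactly supported $(n-3)$-form of class $C^1$. Since $\alpha\wedge d\gamma_i=0$,

$$\int\alpha\wedge d(\gamma_i\wedge\chi)=-\int\alpha\wedge\gamma_i\wedge d\chi=-\int d\gamma_i\wedge d\chi=0.$$

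The $\gamma_i$ form a coframe and $n\geq3$, so every smooth compactly supported $(n-2)$-form is a sum of forms $\gamma_i\wedge\chi$. Hence $\alpha$ is closed in the sense of distributions. As $U$ is convex, $\alpha=du$ for some $u\in C^1(U)$.

Now $d(e^{-u}\gamma_i)=0$, so $e^{-u}G$ is the Jacobian of a vector field. Being symmetric, it is the Hessian of a function $\varphi$. This proves (iii). □

**Remark 4.1** The assumption $n\ge3$ cannot be removed. In the plane, $\Psi(p):=p_1^4+p_2^4$ is not a mirror kernel, but it is reliable. Indeed, put $V(x):=\sum_i(x_i-x_i^*)^4$ and $a_i:=-F_i(x)(x_i-x_i^*)$. For $x\ne x^*$ we have $a_1+a_2<0$, so $\langle\nabla V,d\rangle=16(a_1^3+a_2^3)<0$. The proof of Proposition 2.1 then applies.

## 5 APPLICATIONS AND COMPARISON WITH THE MINTY GAP FUNCTION

Theorem 3.1 requires no differentiability. It therefore applies to the whole family (2.1).

**Corollary 5.1** *Let $K\subset\mathbb R^n$, $n\ge3$, be compact and convex with nonempty interior, and let $H$ be as in (2.1), possibly zero. Let $x^*$ be any interior point of $K$, other than the centre if $K$ is an ellipsoid.*

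*Then there are a $C^\infty$ operator $F$, strongly pseudomonotone on $K$ and with unique solution $x^*$, a compact set $Q\subset K\setminus\{x^*\}$ with nonempty interior, and $\bar t>0$, with the following property. Every sequence*

$$x_{k+1}=x_k+t_k(y_k-x_k),\qquad y_k\in\operatorname*{argmax}_{y\in K}[\langle F(x_k),x_k-y\rangle-H(x_k,y)],$$

*with $x_0\in Q$ and $0\le t_k\le\bar t$ remains in $Q$.*

**Proof:** As $t\to\infty$, $\Psi(x^*,tp)/t$ tends to the support function of $K-x^*$. If $\Psi(x^*,\cdot)$ were a function of a Euclidean norm, then $K$ would be an ellipsoid centred at $x^*$. By Theorem 3.1 the kernel fails at $x^*$, and Lemma 2.1 applies. □

For $H=0$ and $t_k=1/(k+k_0)$ with $k_0$ large, the corollary concerns fictitious play started from a prior of large weight.

A second application is to population games. Let $U$ be the relative interior of the simplex in $\mathbb R^m$, and let $p=-F(x)$ be the payoff vector, taken modulo constant vectors. Write $t_+:=\max\{t,0\}$. The best response, Smith and Brown–von Neumann–Nash dynamics are the inclusions $\dot x\in D(x,p)$ for the respective kernels

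$$\max_ip_i-\langle p,x\rangle,\qquad\tfrac12\sum_{i,j}x_i(p_j-p_i)_+^2,\qquad\tfrac12\sum_i(p_i-\langle p,x\rangle)_+^2.$$

Hofbauer et al (2009) proved that all three converge to the set of equilibria for smooth monotone $F$.

**Corollary 5.2** *Let $m\ge4$. For each of these three dynamics there is a $C^\infty$ strongly pseudomonotone operator on the simplex, with a unique and interior equilibrium, such that all trajectories from an open set of initial states stay away from the equilibrium.*

**Proof:** If $x_1$ is close to $1$, each kernel takes different values at $p=(1,0,\dots,0)$ and at $-p$. So it is not a function of a Euclidean norm. Apply Theorem 3.1 and Lemma 2.1. □

The replicator dynamic has the kernel $\frac12\sum_ix_i(p_i-\langle p,x\rangle)^2$. This is a mirror kernel, with $\varphi(x)=\sum_i x_i\log x_i$.

We finally turn to VI\*. The following method uses the direction of Mastroeni (2005), with the regularization removed and with prescribed steps.

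**Algorithm 2.**

*Step 1.* Choose $x_0\in K$ and step sizes $t_k\in(0,1]$. Put $k=0$.

*Step 2.* Choose any $y_k\in Y(x_k):=\operatorname*{argmax}_{y\in K}\langle F(y),x_k-y\rangle$.

*Step 3.* Put $x_{k+1}=x_k+t_k(y_k-x_k)$, increase $k$ by one and return to Step 2.

This direction is not generated by a gap kernel, since it involves the values of $F$ at points other than $x_k$. The proof below adapts the argument of Hofbauer et al (2006) for zero-sum games, with pseudomonotonicity in place of the zero-sum property.

**Theorem 5.1** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $F$ be continuous and pseudomonotone on $K$. If $t_k\to0$ and $\sum t_k=\infty$, then the sequence of Algorithm 2 fulfils $h(x_k)\to0$. In particular, all its accumulation points solve VI and VI\*.*

**Proof:** The function $h$ is Lipschitz and nonnegative on $K$, and $Y$ is u.s.c. Put $\bar h:=\limsup h(x_k)$.

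Interpolate the sequence linearly, spending time $t_k$ on the $k$-th segment. Consider time intervals of length one that end at iterates along which $h\to\bar h$. A subsequence of the corresponding paths converges uniformly to a Lipschitz path $x:[0,1]\to K$, with $h(x(1))=\bar h$ and $h(x(0))\le\bar h$.

The difference quotients of $x$ are limits of convex combinations of the vectors $y_k-x_k$. By upper semicontinuity, $\dot x\in\operatorname{conv}Y(x)-x$ almost everywhere.

Take a time $t\in(0,1)$ at which this inclusion holds and $h\circ x$ is differentiable. For each $y\in Y(x(t))$, the function $h(x(\cdot))-\langle F(y),x(\cdot)-y\rangle$ attains its minimum at $t$. Hence $(h\circ x)'(t)=\langle F(y),\dot x(t)\rangle$ for every such $y$.

Write $\dot x(t)=\bar y-x(t)$, where $\bar y$ is a convex combination of points $y^i\in Y(x(t))$. For some $i$ we have $\langle F(\bar y),y^i-\bar y\rangle\ge0$. By pseudomonotonicity, $\langle F(y^i),y^i-\bar y\rangle\ge0$. Therefore

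$$(h\circ x)'(t)=\langle F(y^i),\bar y-y^i\rangle-h(x(t))\le-h(x(t)).$$

Integration gives $\bar h\le e^{-1}\bar h$, so $\bar h=0$. □

## 6 CONCLUDING REMARKS

Under pseudomonotonicity VI and VI\* have the same solutions, but their gap functions lead to methods with opposite behaviour. On a convex body of dimension at least three, the direction of each Stampacchia gap function (2.1) can be trapped. The direction of the unregularized Minty gap function always leads to the solution set, at the price of a global maximization which need not be concave.

The negative results concern a kernel fixed before the operator, and short steps. They do not conflict with convergence theorems in which a projection parameter is tuned to the constants of $F$, such as that of Khanh et al (2014). When $H=0$ the direction is unchanged by a positive rescaling of $F$, so no tuning of this kind is available.

We have not classified the reliable kernels in the plane. We also leave open whether the differentiability in $x$ can be removed from Theorem 4.1.

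## 7 APPENDIX

The proof of Theorem 3.1 uses the following two results.

**Theorem 7.1** (Ewald et al (1970)) *The unit vectors parallel to some segment in the boundary of a convex body in $\mathbb R^n$ form a set of measure zero in the unit sphere.*

The second is the Blaschke–Kakutani characterization of ellipsoids, in its form for hyperplanes.

**Theorem 7.2** (Kakutani (1939), James (1947)) *Consider a norm on $\mathbb R^n$, $n\ge3$. If for every $r\ne0$ there is a linear projection of norm one with kernel $\mathbb Rr$, then the norm comes from an inner product.*

Passing to adjoints, the hypothesis says that every hyperplane through the origin of the dual space is the range of a projection of norm one.
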